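# Lower Bounds and an Adaptivity Gap for Implementable Primal-Dual Algorithms with Unbalanced Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual algorithm of Ma, Ni, Zhu, and Yu minimizes $f(x)+g(y)$ subject to $Ax+By=b$ and uses the two matrices equally often. Suppose that $\|B\|$ may be $\kappa$ times larger than $\|A\|$. We ask how many products with $B$ a deterministic method needs per product with $A$, in high dimension, if its number of products with $A$ is asymptotically optimal. The separate lower bounds for the two matrices suggest the answer $\kappa$. We show that this is correct only for $\kappa=1$. For methods that visit the blocks in a prescribed order, the answer is $\lceil\pi/(2\operatorname{arccot}\kappa)\rceil-1\sim\pi\kappa/2$. Adaptive orders are strictly better in the worst case when $1<\kappa<\sqrt2$. As $\kappa\to\infty$, every such method needs $(c_*-o(1))\kappa$ products, with an explicit constant $c_*\approx1.417$. This constant is sharp when $g=0$ and $f$ is any closed proper convex function.

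## 1. Introduction

We study the two-block problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1}$$

where $f$ and $g$ are closed proper convex functions, which may include constraint sets. Ma et al. [1] solve it by a customized proximal point algorithm (CPPA):

$$\begin{aligned}
x^{+}&=\mathbf{prox}_{f/r}\big(x+r^{-1}A^T\lambda\big),\\
y^{+}&=\mathbf{prox}_{g/s}\big(y+s^{-1}B^T(\lambda-\beta(A(2x^{+}-x)+By-b))\big),\\
\lambda^{+}&=\lambda-\beta\big(A(2x^{+}-x)+By^{+}-b\big).
\end{aligned}\tag{2}$$

The scheme needs only proximal maps and matrix-vector products. Its convergence conditions, $r>\beta\|A\|^2$ and $s>\beta\|B\|^2$, each involve just one matrix. Its cost does not separate in this way, because the block with the smaller norm is processed as often as the other. We ask whether any method can give both blocks the cost that they would have alone.

For a single matrix, the optimal order of complexity is known from Nemirovsky [2] and Ouyang and Xu [3]. For problems with two oracles, the sliding methods of Lan [4] and Lan and Ouyang [5] separate the two costs up to constant factors. Such bounds do not decide whether the two minima can be attained together. Chen et al. [6] recently found the exact minimax KKT residual for linear-span acceleration of linearized ADMM on linear programs. Their oracle is a whole iteration, so the order of the blocks is fixed.

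We show that the two minima are incompatible unless the norm bounds are equal, and we quantify the price of keeping the smaller one. The price depends on whether the method may choose its next block from the data it has seen. This contrasts with smooth convex minimization, where a method with precomputed coefficients is exactly minimax optimal [7, 8].

Our lower bounds use resisting oracles, as in [2, 3]. The idea of building the instance in response to the order of the queries appears in Woodworth and Srebro [9]. Our algorithm uses an error test related to the relative-error criteria of [10, 11], but carries unused accuracy from one iteration to the next.

Section 2 specifies the model and states the main theorem. Sections 3 and 4 give the algorithm and its analysis, and Section 5 gives the lower bounds. Section 6 treats large $\kappa$, and Section 7 concludes.

## 2. Preliminaries

### 2.1. The Oracle Model

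For $\kappa\ge1$, consider all finite-dimensional instances of (1) that have a solution $(x^*,y^*)$ and satisfy

$$\|A\|\le1,\qquad\|B\|\le\kappa,\qquad\|x^*\|^2+\|y^*\|^2\le1.$$

We use the customary error measure

$$\mathcal E(x,y)=f(x)+g(y)-f(x^*)-g(y^*)+\|Ax+By-b\|.$$

Other bounds on $\|A\|$ and the solution, and other weights on the residual, reduce to this case by scaling.

An *$A$-visit* consists of one product with $A^T$, one proximal evaluation of $f$ with any step size, and one product with $A$, in this order. A *$B$-visit* is defined likewise. A *method* knows $b$, $\kappa$, and the dimensions. It chooses its visits, queries, and output by arbitrary deterministic rules. Its order is *prescribed* if the sequence of visited blocks does not depend on the instance.

With $N$ $A$-visits and $N'$ $B$-visits, the worst-case error is at least

$$\max\{1/(2N+1),\ \kappa/(2N'+1)\}.$$

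This is the classical one-matrix bound [2], and it also follows from Section 5. Call a sequence of methods *$A$-optimal* if its $N$th member uses at most $N$ $A$-visits and has worst-case error $(1+o(1))/(2N)$.

Let $\ell(\kappa)$ be the infimum of the numbers $\ell$ for which some $A$-optimal sequence uses at most $\ell N+o(N)$ $B$-visits. Define $\ell_{\rm fix}(\kappa)$ by allowing only prescribed orders, and $\ell_0(\kappa)$ by allowing only instances with $g=0$. Then

$$\kappa\le\ell_0(\kappa)\le\ell(\kappa)\le\ell_{\rm fix}(\kappa).$$

Attaining both one-matrix bounds together would require $\ell(\kappa)=\kappa$.

### 2.2. The Constant and the Main Theorem

For $\xi\in[0.737,0.738]$, put

$$\varphi_1=\arccos\frac{1-2\xi-5\xi^2}{2\sqrt2\,\xi(2\xi+1)},\quad T_1=\sqrt{\frac{2\xi+1}{3}},\quad\omega=\frac1{\sqrt2\,T_1\sin\varphi_1},\quad\nu=\sqrt{1-\omega^2}.$$

On this interval, $\varphi_1\approx2.238$, $T_1\approx0.908$, $\omega\approx0.991$, and $\nu\approx0.134$. Fix a root $\xi$ of

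$$(1-\xi)\frac{\sin(\nu\varphi_1)}{\nu}-\xi\sin\varphi_1=0.\tag{3}$$

A root exists because the left side is about $5.9\cdot10^{-4}$ at $0.737$ and $-1.9\cdot10^{-3}$ at $0.738$. Define

$$c_*=\frac{\omega\varphi_1}{2}+\frac{T_1}{4\xi}\approx1.417.$$

**Theorem 1.** *Let $k_0=\lceil\pi/(2\operatorname{arccot}\kappa)\rceil-1$. In the model of Section 2.1, the following hold.*

(a) *For all $\kappa\ge1$,*
$$\kappa+\frac{(\kappa-1)^2}{\kappa^2+1}\le\ell_0(\kappa)\le\ell(\kappa)\le\ell_{\rm fix}(\kappa)=k_0.$$

(b) *For $1<\kappa<\sqrt2$,*
$$\ell(\kappa)\le1+\frac{4(\kappa^2-1)}{3\kappa^2-2}<2=\ell_{\rm fix}(\kappa).$$

(c) *As $\kappa\to\infty$, $\ \ell_0(\kappa)/\kappa\to c_*$, whereas $\ell_{\rm fix}(\kappa)/\kappa\to\pi/2$.*

*All the lower bounds hold already for $f=g=0$.*

## 3. The Main Algorithm

### 3.1. Assumption

Let $G=I-\kappa^{-2}B^TB\succeq0$, and write $\langle u,v\rangle_G=u^TGv$. The state of the $y$-block is a pair $(z,a)$, stored together with $Bz$. Put

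$$\Omega_{z,a}(y')=\|z-y'\|_G^2+\kappa^{-2}\|a-By'\|^2.$$

**Assumption 2.** An inner procedure is available that takes a vector $q$ and a state $(z,a)$. It comes with a bounded random integer $J\ge1$, whose law does not depend on the input. For each $k$ in the support of $J$, after $k$ $B$-visits it offers a point $y$, its image $By$, a new state $(z^+,a^+)$, and a number $\Delta_k$. These satisfy, for every $y'$,

$$4\big[g(y)-g(y')-\langle q-By,B(y-y')\rangle\big]\le\Omega_{z,a}(y')-\Omega_{z^+,a^+}(y')+\Delta_k.\tag{4}$$

Moreover, $\mathbb E\Delta_J\le0$. We write $\bar k=\mathbb EJ$.

Such procedures are constructed in Section 4. The variable $J$ is never sampled.

### 3.2. Motivation

The final error will depend only on the sum of the accepted deficits $\Delta_k$. Under Assumption 2, a positive deficit at one stopping time forces a negative deficit at another. We therefore keep a reserve $S$, which short inner runs may spend and long runs must replenish. The average length of the runs is then at most $\bar k+o(1)$.

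### 3.3. Description of the Algorithm

**Algorithm 1.** Let $n=N-1\ge4(\max J)^2$.

*Step 0.* Set $u=x^0=\mathbf{prox}_f(0)$, $q=b-Ax^0$, $(z,a)=(0,0)$, $S=1/n$, and $i=1$.

*Step 1.* Run the inner procedure on $(q,z,a)$, and accept its first offer with
$$\Delta_k\le S(\bar k-k)/\sqrt n.\tag{5}$$
Call the accepted point $y^i$, adopt the new state, and replace $S$ by $S-\Delta_k$.

*Step 2.* Set
$$\tilde q=q+b-2By^i,\qquad x^i=\mathbf{prox}_f\big(u+A^T(\tilde q-Au)\big).$$
Replace $u$ by $2x^i-u$, and $q$ by $\tilde q+b-2Ax^i$.

*Step 3.* If $i<n$ and $S<3$, increase $i$ and go to Step 1. Otherwise set $m=i$ and return
$$\bar x=\frac1m\Big(\frac{x^0+x^m}{2}+\sum_{j=1}^{m-1}x^j\Big),\qquad\bar y=\frac1m\sum_{j=1}^my^j.$$

The vector $Au$ is updated by linearity, so Step 2 costs one $A$-visit.

*Remark 3.* For $\kappa=1$, the procedure of Lemma 5 gives $y=\mathbf{prox}_g(z+B^T(q-Bz))$ and $z^+=2y-z$. Step 2 followed by Step 1 is then (2) with $r=s=\beta=1$ and relaxation factor $2$, applied to $(u,z,\tilde q-Au)$. Thus, for balanced blocks, a reflected and averaged CPPA is asymptotically optimal, including the constant.

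## 4. Global Complexity

**Lemma 4.** *Under Assumption 2, Algorithm 1 is $A$-optimal and uses at most $\bar kN+O(\sqrt N\log N)$ $B$-visits.*

*Proof.* The right side of (5) has mean zero at $k=J$, so some offer is accepted. If iteration $i$ uses $k_i$ visits, it multiplies $S$ by at least $1+(k_i-\bar k)/\sqrt n$. In particular, $S$ stays positive. Before the last iteration, $S<3$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$\sum_{i<m}(k_i-\bar k)\le\sqrt n\,\big(\log(3n)+(\max J)^2\big).$$

This proves the bound on $B$-visits.

Fix $\lambda$, and put $G_A=I-A^TA$ and

$$F_1(x)=f(x)-f(x^*)-\langle\lambda,A(x-x^*)\rangle,\qquad F_2(y)=g(y)-g(y^*)-\langle\lambda,B(y-y^*)\rangle.$$

Since $-x^0\in\partial f(x^0)$, after Step 0 we have

$$2F_1(x^0)\le\|x^*\|^2+\|\lambda\|^2-\|u-x^*\|_{G_A}^2-\|q-\lambda-By^*\|^2.$$

By (4) and $Ax^*+By^*=b$,

$$4F_2(y^i)\le\Omega_{z,a}(y^*)-\Omega_{z^+,a^+}(y^*)+\Delta_{k_i}+\|q-\lambda-By^*\|^2-\|\tilde q-\lambda-Ax^*\|^2.$$

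In Step 2, $G_A(u-x^i)+A^T(\tilde q-Ax^i)\in\partial f(x^i)$. With $u^+,q^+$ denoting the updated values, this gives

$$4F_1(x^i)\le\|u-x^*\|_{G_A}^2+\|\tilde q-\lambda-Ax^*\|^2-\|u^+-x^*\|_{G_A}^2-\|q^+-\lambda-By^*\|^2.$$

For $i=m$, we use only that $2F_1(x^m)$ is at most the sum of the first two terms. Summing, and using convexity and $\Omega_{0,0}(y^*)=\|y^*\|^2$, we obtain

$$4m\big(F_1(\bar x)+F_2(\bar y)\big)\le1+\|\lambda\|^2+1/n-S.$$

Maximizing over $\|\lambda\|\le1$ gives $4m\,\mathcal E(\bar x,\bar y)\le2+1/n-S$. If $S\ge3$, the error is nonpositive. Otherwise $m=n$, and the error is at most $(2+1/n)/(4n)$. □

**Lemma 5.** *For arbitrary $g$, Assumption 2 can be met with $J\equiv k_0$, after increasing $\kappa$ to $\cot(\pi/(2k_0+2))$. If $1<\kappa<\sqrt2$, it can also be met with $J\in\{1,2\}$ and*
$$\mathbb P(J=2)=\frac{4(\kappa^2-1)}{3\kappa^2-2}.$$

*Proof.* Put $M^2=1+\kappa^{-2}$. The procedure keeps a position $d\in[-1,1]$, vectors $H,L,P$, and a number $\Sigma$. Initially $d=-1$ and the others vanish. Let $(\alpha_0,\mu_0)$ maximize the strictly concave quadratic

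$$\Psi(\alpha,\mu)=-2\langle L,\alpha\rangle-2\langle P,\mu\rangle-M^2\|\alpha\|^2+2d\langle\alpha,\mu\rangle-\|\mu\|^2,$$

and define

$$\Delta=\Sigma+\|H\|_G^2+\max\Psi=\Sigma+\|H\|_G^2+\|P\|^2+\frac{\|L+dP\|^2}{M^2-d^2}.\tag{6}$$

A *step of size $r>0$* computes

$$\hat y=\mathbf{prox}_{rg}\Big(G(z-H)+B^T\big[\kappa^{-2}(a+\alpha_0)+r(q-a+\mu_0)\big]\Big),$$

$$h=\frac{z-H-\hat y}{r},\qquad p=B\hat y-a,\qquad e=\frac{\alpha_0-p}{r\kappa^2}.$$

It costs one $B$-visit, because $B(z-H)$ is known by linearity. Its optimality condition is

$$Gh+B^T(q-a+\mu_0+e)\in\partial g(\hat y).\tag{7}$$

To *record the step with weight $\gamma>0$*, replace $d$ by $d'=d+\gamma$, add $\gamma(h,\mu_0+e,p)$ to $(H,L,P)$, and add $2\gamma(\langle h,\hat y-z\rangle_G+\langle\mu_0+e,p\rangle)$ to $\Sigma$.

Once $d=1$, the weights sum to $2$. Let $y$ be the weighted mean of the points $\hat y$, so that $By=a+P/2$. By (7) and convexity, the left side of (4) is at most

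$$\Sigma+\|P\|^2-2\langle H,y'-z\rangle_G-2\langle L+P,By'-a\rangle.$$

Hence (4) holds with $z^+=z-H$, $a^+=a-\kappa^2(L+P)$, and the computable deficit (6).

We next find how recording a step changes $\Delta$. The terms involving $G$ change by $\gamma(\gamma-2r)\|h\|_G^2$. The remaining part of $\Sigma+\Psi(\alpha,\mu)$ changes by $2\gamma\langle\mu_0+e-\mu,p-\alpha\rangle$. Shifting $(\alpha,\mu)$ by $(\alpha_0,\mu_0)$ and maximizing as in (6), we get

$$\Delta'-\Delta=\gamma(\gamma-2r)\|h\|_G^2+\gamma c\|e\|^2,\qquad c=\gamma r^2\kappa^4-2r\kappa^2+\frac{\gamma(1-d'r\kappa^2)^2}{M^2-d'^2}.\tag{8}$$

For the first assertion, let $\kappa=\cot\psi$ with $\psi=\pi/(2k_0+2)$. Use the positions $d_t=-\cos((2t+1)\psi)/\cos\psi$ for $0\le t\le k_0$, which run from $-1$ to $1$. Take $r=\gamma/2$ at each step. With $\varphi=2t\psi$, step $t$ has $r=\kappa^{-1}\sin\varphi$ and $d'=-\cos\varphi+r$. Therefore

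$$\frac{(1-d'r\kappa^2)^2}{M^2-d'^2}=\kappa^2\cos^2\varphi.$$

Both terms in (8) vanish, so $\Delta_{k_0}=0$.

For the second assertion, make one step of size $\kappa^{-2}$. Recording it with weight $2$ gives $c=0$ and

$$\Delta_1=4(1-\kappa^{-2})\|h\|_G^2.$$

If this offer is rejected, record the same step with weight $1$ instead, for which $c=M^{-2}-1<0$. Then make a step of size $1/2$ and weight $1$, for which $c=\kappa^4(\kappa^2-3)/4<0$. Thus, with $h$ from the first step,

$$\Delta_2\le(1-2\kappa^{-2})\|h\|_G^2.$$

It follows that $(2-\kappa^2)\Delta_1+4(\kappa^2-1)\Delta_2\le0$, as required. □

Lemmas 4 and 5 prove the upper bounds in Theorem 1(a) and (b). For constant $J$, an early exit can be padded with unused visits, so the order is prescribed.

For $g=0$, we use the conjugate gradient method [12]. Below, $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

**Lemma 6.** *Let $J\ge1$ be a bounded random integer. Let $d_0,d_1,\ldots$ be random variables with $d_0=-1$, $d_t=1$ for $t\ge J$, and $\|d_t\|_2\le1$. Put $v_t=(1-\|d_t\|_2^2)^{1/2}$, and suppose that*

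$$\kappa\|d_{t+1}-d_t\|_2\le v_t+v_{t+1}\qquad(t\ge0).\tag{9}$$

*Then Assumption 2 can be met with this $J$ when $g=0$, using states with $a=Bz$.*

*Proof.* For such states, $\Omega_{z,a}(y')=\|z-y'\|^2$. Let $y_0=z$ and $r_t=q-By_t$, where $y_t$ minimizes $\|q-By\|$ over $z+\operatorname{span}\{B^Tr_j:j<t\}$. The vectors $B^Tr_t$ are mutually orthogonal. So are the vectors $\delta_t=r_{t-1}-r_t$, and $r_t\perp\delta_j$ for $j\le t$.

After $k$ visits we know $y_t$, $B^Tr_t$, and $BB^Tr_t$ for $t<k$. For real numbers $\theta_0=-1,\theta_1,\ldots,\theta_k=1$, put

$$y=\tfrac12\sum_{t<k}(\theta_{t+1}-\theta_t)y_t,\qquad r=q-By,\qquad z^+=z+2B^Tr.$$

Then $Bz^+$ is known, and (4) holds with the deficit

$$4\|B^Tr\|^2+4\langle r,r-r_0\rangle=\sum_{t<k}(\theta_{t+1}-\theta_t)^2\|B^Tr_t\|^2+\sum_{0<t<k}(\theta_t^2-1)\|\delta_t\|^2.$$

The procedure offers the choice of $\theta$ that minimizes this expression. Compare it with $\theta_t=d_t$, and put $\zeta=\sum_{t\ge1}(-1)^tv_t\delta_t$. By (9),

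$$\mathbb E\Delta_J\le\kappa^{-2}\sum_{t\ge0}(v_t+v_{t+1})^2\|B^Tr_t\|^2-\sum_{t\ge1}v_t^2\|\delta_t\|^2=\kappa^{-2}\|B^T\zeta\|^2-\|\zeta\|^2\le0.\qquad\square$$

## 5. Lower Bounds

Given uniformly bounded weights $w_t^\pm\ge0$, define for $k\ge1$

$$E_k(\theta,\eta)=\sum_{t=1}^k\Big\{w_t^-\big[\eta_t^2+\kappa^2(\theta_{t-1}-\eta_t)^2\big]+w_t^+\big[\eta_t^2+\kappa^2(\theta_t-\eta_t)^2\big]\Big\}.\tag{10}$$

Let $C_k$ be its minimum subject to $\theta_0=-1$ and $\theta_k=1$, and let $W_k=\sum_{t\le k}(w_t^-+w_t^+)$.

**Lemma 7.** *Suppose that $c,\ell>0$ and*

$$C_k-W_k\ge c(\ell-k)\qquad(k\ge1).\tag{11}$$

*For each $\ell'<\ell$, there is $\delta>0$ with the following property. For large $N$, every method with $N$ $A$-visits and at most $\ell'N+o(N)$ $B$-visits has error at least $(1+\delta)/(2N)$ on some instance with $f=g=0$. For prescribed orders, the weights in $E_k$ may also depend on $k$.*

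*Proof.* Let $Q_k(\theta_0,\theta_k)$ be the minimum of $E_k$ over its other variables. Setting those variables to zero shows that the positive semidefinite forms $Q_k$ are uniformly bounded. Hence so are the numbers $C_k=Q_k(-1,1)$. Also put $C_0=c\ell$, $W_0=0$, and $Q_0(\theta,\theta')=C_0(\theta-\theta')^2/4$. Fix a small $\varepsilon>0$. By adding unused visits, we may assume that exactly $N$ $A$-visits occur.

*The instance.* We lay intervals, called cells, end to end. The first cell $I_0$ is a single piece of length $1$. Each visit adds a cell made of a left and a right piece. The point between the two pieces is a *cut* for the visited block. The lengths are as follows.

- The $t$th $B$-visit in a run of consecutive $B$-visits has pieces of lengths $\varepsilon w_t^-$ and $\varepsilon w_t^+$.
- An $A$-visit that follows a run of $k\ge0$ $B$-visits has pieces of lengths $1-\varepsilon C_k$ and $1$.

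These lengths are known when the visit starts. For a prescribed order, this remains true if the weights depend on the length of the run.

Let $\mathcal U\subset\mathcal V\subset L^2$ consist of the functions that are constant on cells and on pieces, respectively. Let $\Pi:\mathcal V\to\mathcal U$ be the orthogonal projection. Let $P_A$ be the orthogonal projection in $\mathcal V$ that subtracts the mean on each interval between consecutive $A$-cuts. Here the left end counts as a cut, and nothing is subtracted after the last cut. Define $P_B$ likewise, and set

$$A=\Pi P_A,\qquad B=\kappa\Pi P_B,\qquad b=-R^{-1/2}\mathbf 1_{I_0},\qquad R=2N+1+C\varepsilon^2N.$$

The constant $C$ is chosen below. Clearly $\|A\|\le1$ and $\|B\|\le\kappa$.

*The resisting oracle.* Embed $\mathcal U$ and two copies of $\mathcal V$ isometrically in Euclidean spaces of sufficiently large dimension, and extend the matrices by zero. We choose the images of the normalized indicator functions only when they are needed. Each is chosen orthogonal to all earlier images and queries in its space. Initially, only the cell $I_0$ is embedded.

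Suppose that visit $j$ is an $A$-visit. Its query to $A^T$ is orthogonal to the cells $I_j,I_{j+1},\ldots$, which will be embedded later. The answer is therefore supported to the left of the new cut, and it does not depend on later visits. We embed the pieces to the left of that cut and answer. The ensuing query to $A$ is orthogonal to all later pieces. Its answer thus involves only $I_0,\ldots,I_j$, and we embed $I_j$ and answer. The $B$-visits are treated in the same way, and proximal calls reveal nothing.

Finally, embed the remaining pieces orthogonally to the output $(\bar x,\bar y)$ as well. Then $A\bar x$ and $B\bar y$ have integral zero. If $W$ is the total length of the cells, the Cauchy-Schwarz inequality gives

$$\|A\bar x+B\bar y-b\|\ge(RW)^{-1/2}.\tag{12}$$

*A solution of norm at most one.* For $\lambda\in\mathcal U$,

$$\|A^T\lambda\|^2+\|B^T\lambda\|^2=\int(\lambda-\lambda_A)^2+\kappa^2\int(\lambda-\lambda_B)^2,\tag{13}$$

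where $\lambda_A=\lambda-P_A\lambda$ and $\lambda_B=\lambda-P_B\lambda$. Consider an interval between consecutive $A$-cuts that contains $k$ $B$-cells. On it, $\lambda_A$ is constant. Denote the successive values of $\lambda-\lambda_A$ by $\eta_0,\ldots,\eta_{k+1}$, and those of $\lambda_B-\lambda_A$ by $\theta_0,\ldots,\theta_k$. With $\theta=\theta_0$ and $\theta'=\theta_k$, the interval contributes to (13) at least

$$\eta_0^2+\kappa^2(\theta-\eta_0)^2+(1-\varepsilon C_k)\big[\eta_{k+1}^2+\kappa^2(\theta'-\eta_{k+1})^2\big]+\varepsilon Q_k(\theta,\theta').$$

Subtract $2(\eta_{k+1}-\eta_0)$, and regard the result as a function of four free variables. For $\varepsilon=0$, it is strongly convex, with minimum $-2$ at $\eta_0=\theta=-1$, $\eta_{k+1}=\theta'=1$. The coefficient of $\varepsilon$ is a uniformly bounded quadratic form that vanishes at this point. The minimum is therefore at least $-2-C\varepsilon^2$, with $C$ independent of $k$ and of small $\varepsilon$.

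The differences $\eta_{k+1}-\eta_0$ telescope over the $N$ intervals. The right piece of the last $A$-cell, on which $\lambda$ has some value $\lambda'$, contributes at least $\lambda'^2\ge-2\lambda'-1$. Hence (13) is at least $2\sqrt R\,\langle b,\lambda\rangle-R$. By homogeneity,

$$\langle b,\lambda\rangle^2\le\|A^T\lambda\|^2+\|B^T\lambda\|^2.$$

Thus $Ax+By=b$ has a solution of norm at most one.

*The error.* Let $k_1,\ldots,k_{N+1}$ be the lengths of the runs of $B$-visits. By (11),

$$W=2N+1+\varepsilon C_{k_{N+1}}-\varepsilon\sum_{i=1}^{N+1}(C_{k_i}-W_{k_i})\le\big(2-\varepsilon c(\ell-\ell')\big)N+o(N).$$

For sufficiently small $\varepsilon$, we have $(2+C\varepsilon^2)(2-\varepsilon c(\ell-\ell'))<4$. The claim now follows from (12). □

Taking $\varepsilon=0$ gives the bound $1/(2N+1)$ of Section 2.1. Exchanging the blocks and rescaling gives $\kappa/(2N'+1)$.

**Corollary 8.** *For $\kappa\ge1$, we have $\ell_{\rm fix}(\kappa)\ge k_0$ and $\ell_0(\kappa)\ge\kappa+(\kappa-1)^2/(\kappa^2+1)$.*

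*Proof.* Let $\psi=\operatorname{arccot}\kappa$. Suppose that $\theta_0=-1$, $\theta_k=1$, and all brackets in (10) are at most $1$. Write $\eta_t=\sin\varphi$ with $|\varphi|\le\pi/2$. Then $\theta_{t-1}\cos\psi$ and $\theta_t\cos\psi$ both lie in $[\sin(\varphi-\psi),\sin(\varphi+\psi)]$. So $\arcsin(\theta_t\cos\psi)$ grows by at most $2\psi$ per step. Its total growth is $\pi-2\psi$, which forces $k\ge k_0$.

For $k<k_0$, the maximum of the brackets is coercive, so its minimum exceeds $1$. Convex duality then supplies weights with $C_k>W_k$. For $k\ge k_0$, take zero weights. Now (11) holds with $\ell=k_0$ and small $c$, which proves the first bound.

For the second bound, take $w_t^\pm=1/2$ for $t\ge2$. The $t$th term of $E_k-W_k$ is then at least

$$\tfrac14\kappa^2(\theta_t-\theta_{t-1})^2-1\ge\kappa(\theta_t-\theta_{t-1})-2.$$

If $\theta_0=-1$ and the first two brackets are at most $1$, then $\eta_1\le-(\kappa^2-1)/(\kappa^2+1)$. Consequently,

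$$\theta_1+1\le1+\eta_1+\kappa^{-1}\sqrt{1-\eta_1^2}\le\frac4{\kappa^2+1}.$$

These two constraints satisfy Slater's condition. There are therefore multipliers $w_1^\pm\ge0$ for which the first term of $E_k-W_k$ is always at least $\kappa(\theta_1+1)-4\kappa/(\kappa^2+1)$. Summing gives (11) with $c=2$ and $\ell=\kappa+1-2\kappa/(\kappa^2+1)$. □

This completes the proof of Theorem 1(a) and (b).

## 6. Application to Strongly Unbalanced Blocks

For large $\kappa$, Lemma 6 asks for a short random path from $-1$ to $1$ with $\mathbb E(d^2+\dot d^2)\le1$. Lemma 7 asks for a weight function that rules out shorter paths. The deterministic path $-\cos s$ has length $\pi$. We construct a random path of mean length $2c_*$ and a matching weight.

### 6.1. The Extremal Weight

Let $s_1=\omega\varphi_1$. For $0<s\le s_1$ and $\varphi=s/\omega$, consider the hypocycloid

$$Z=-e^{i\nu\varphi}(\cos\varphi-i\nu\sin\varphi),\qquad w=\frac1{2\omega^2\sin^2\varphi}.$$

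Differentiation in $s$ gives

$$\dot Z=\omega e^{i\nu\varphi}\sin\varphi,\qquad|Z|^2+|\dot Z|^2=1,\qquad\frac{d}{ds}(w\dot Z)=wZ.$$

In particular, $\sigma=\operatorname{Im}Z$ is positive. We can therefore define real functions $\alpha,\beta$ by $w\dot Z=\alpha Z+\beta$. Explicitly,

$$\alpha=\frac{\sin\nu\varphi}{2\omega\sigma\sin\varphi},\qquad\beta=\frac{\nu}{2\omega\sigma}.$$

For $s\ge s_1$, let $\dot T=(1-T^2)/2$ with $T(s_1)=T_1$, and put

$$X=T^2,\qquad w=X,\qquad\alpha=\tfrac12T(3X-1),\qquad\beta=T-\alpha.$$

On both intervals, differentiation yields

$$\dot\alpha=w-\alpha^2/w,\qquad\dot\beta=-\alpha\beta/w.\tag{14}$$

The two definitions agree at $s_1$. For $w$, this is the definition of $\omega$. The definition of $\varphi_1$ gives

$$(1-\xi)^2=(2^{-1/2}+\xi\cos\varphi_1)^2+\nu^2\xi^2\sin^2\varphi_1.$$

Combining this with (3) and taking positive square roots, we get $(1-\xi)\cos\nu\varphi_1=2^{-1/2}+\xi\cos\varphi_1$. Together with (3), this says that

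$$T_1\dot Z(s_1)=1-\xi+\xi Z(s_1),$$

which is the continuity of $\alpha$ and $\beta$. Take squared moduli in this equation, and use $1-|Z|^2=|\dot Z|^2=1/(2X)$ at $s_1$. The result is

$$1-\operatorname{Re}Z=\frac{9X-1}{12X(3X-1)},\qquad|1-Z|^2=\frac1{3X(3X-1)}\qquad\text{at }s=s_1.\tag{15}$$

**Lemma 9.** *Let $0<s_0<s_1$ and $\tau>s_0$. Every real piecewise smooth function $d$ with $d(s_0)=-1$ and $d(\tau)=1$ satisfies*

$$\int_{s_0}^{\tau}w(d^2+\dot d^2-1)\,ds\ge2c_*-\tau-O(s_0),$$

*with an absolute implied constant.*

*Proof.* Put $\rho=(\alpha+\beta)^2/w$. For $s\ge s_1$, we have $\rho=1$. We claim that $\rho\ge1$ for $s<s_1$, or equivalently that

$$D(\varphi):=\sin\nu\varphi+\nu\sin\varphi-\sqrt2\,\sigma\ge0.$$

For $\varphi\le\pi/2$, this follows from $\sigma\le\nu\sin\varphi\le\sin\nu\varphi$. On $[\pi/2,\varphi_1]$, we have $\sin\nu\varphi\ge\nu$, and so

$$D'=\nu(\cos\nu\varphi+\cos\varphi)-\sqrt2\,\omega^2\sin\varphi\sin\nu\varphi\le\nu(1-\omega/T_1)<0.$$

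Since $D(\varphi_1)=0$, the claim follows.

For a real or complex function $d$, put $\Phi_d=\alpha(1-|d|^2)+2\beta(1-\operatorname{Re}d)$. By (14),

$$w(|d|^2+|\dot d|^2-1)=-\dot\Phi_d-\rho+|w\dot d-\alpha d-\beta|^2/w.\tag{16}$$

Taking $d=Z$ gives $\int_{s_0}^{s_1}\rho=\Phi_Z(s_0)-\Phi_Z(s_1)$. By (16) and the claim, the integral in the lemma is at least

$$4\beta(s_0)-\int_{s_0}^\tau\rho\ \ge\ \big[4\beta(s_0)-\Phi_Z(s_0)\big]+\Phi_Z(s_1)+s_1-\tau.$$

By (15), $\Phi_Z(s_1)=T_1/(2\xi)$, and hence $\Phi_Z(s_1)+s_1=2c_*$. The bracket equals

$$\frac{2\nu(1+\operatorname{Re}Z)-\omega^2\sin\varphi\sin\nu\varphi}{2\omega\sigma}\bigg|_{s=s_0}.$$

Its numerator is $O(s_0^4)$ and its denominator has exact order $s_0^3$. □

### 6.2. The Extremal Random Path

**Lemma 10.** *There are a random time $\tau\ge s_1$ with $\mathbb E\tau=2c_*$ and a continuous, piecewise smooth random function $d$ such that*

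$$d(0)=-1,\qquad d(s)=1\ \ (s\ge\tau),\qquad v(s)^2:=1-\|d(s)\|_2^2=\|\dot d(s)\|_2^2.$$

*Moreover, $v(s)=\omega\sin(s/\omega)$ on $[0,s_1]$, $\log v$ is Lipschitz on $[s_1/2,\infty)$, and $\|1-d(s)\|_2\le v(s)$ for $s\ge s_1$.*

*Proof.* For $s\ge s_1$, define

$$m_2=c\,\frac{(1-X)^2}{T},\qquad m_1=\frac{9X-1}{4}\,m_2,\qquad m_0=3X(3X-1)\,m_2,$$

where $c$ is chosen so that $m_0(s_1)=1$. Since $X$ increases from a value above $0.8$ to $1$, the function $m_0$ decreases to zero. Let $\mathbb P(\tau>s)=m_0(s)$. Using $\dot X=T(1-X)$, we find

$$\mathbb E\tau=s_1+3c\int_{T_1^2}^1(1-X)(3X-1)\,dX=s_1+\frac{T_1}{3T_1^2-1}=2c_*.$$

On $(0,\tau]$, let $d$ solve $w\dot d=\alpha d+\beta$ with $d(\tau)=1$. After time $\tau$, let $d=1$.

Put $p=(3X-1)/2\ge\xi$. On $[s_1,\tau]$, the function $u=1-d$ solves $T\dot u=pu-1$, so $0\le u\le1/\xi$. The moments $M_1=\mathbb Eu$ and $M_2=\mathbb Eu^2$ are thus bounded solutions of

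$$T\dot M_1=pM_1-m_0,\qquad T\dot M_2=2(pM_2-M_1)\qquad(s\ge s_1).$$

Substitution shows that $(m_1,m_2)$ solves the same system. Bounded solutions are unique because $p/T\ge\xi>0$. Hence $M_j=m_j$, and

$$1-\mathbb Ed^2=2m_1-m_2=\tfrac32(3X-1)m_2=\frac{m_0-2pm_1+p^2m_2}{X}=\mathbb E\dot d^2.$$

Together with $\dot m_2/m_2=-(3X+1)/(2T)$, this proves the assertions for $s\ge s_1$.

On $(0,s_1]$, we have $d=\operatorname{Re}Z+Y\sigma$ for a random constant $Y$. Comparing $m_1(s_1)$ and $m_2(s_1)$ with (15) gives $\mathbb EY=0$ and $\mathbb EY^2=1$. Thus $d(0)=-1$, $\mathbb Ed^2=|Z|^2$, and $\mathbb E\dot d^2=|\dot Z|^2$. The remaining assertions follow. □

### 6.3. Proof of Theorem 1(c)

*Lower bound.* Fix a small $s_0>0$, and let $h=2/\kappa$. Divide $[s_0,\infty)$ into intervals of length $h$. Let $w_t^\pm$ be $h/2$ times the maximum of $w$ on the $t$th interval.

Given $(\theta,\eta)$ with $\theta_0=-1$ and $\theta_k=1$, let $d$ be the piecewise linear function with values $\theta_t$ at the endpoints and $\eta_t$ at the midpoints. On each half-interval, $d^2+\dot d^2$ is at most $(1+1/\kappa)^2$ times the corresponding bracket in (10). By Lemma 9,

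$$(1+1/\kappa)^2C_k\ge\int_{s_0}^{s_0+kh}(w-1)\,ds+2c_*-O(s_0).$$

The right side is bounded uniformly in $k$, because $w-1$ is integrable on $[s_0,\infty)$. Since $w$ also has bounded variation there, $W_k\le\int_{s_0}^{s_0+kh}w\,ds+O_{s_0}(1/\kappa)$. Hence, uniformly in $k$,

$$C_k-W_k\ge2c_*-O(s_0)-O_{s_0}(1/\kappa)-kh.$$

Lemma 7 with $c=h$ gives $\liminf\ell_0(\kappa)/\kappa\ge c_*-O(s_0)$. Now let $s_0\to0$.

*Upper bound.* Fix $\varepsilon\in(0,1)$, let $h=2(1-\varepsilon)/\kappa$, and sample the path of Lemma 10 by $d_t=d(th)$. For large $\kappa$ and all $t$,

$$\|d_{t+1}-d_t\|_2\le\int_{th}^{(t+1)h}v\,ds\le\frac{h}{2(1-\varepsilon)}(v_t+v_{t+1}).$$

Indeed, within $[0,s_1]$ the integral equals $\omega\tan(h/(2\omega))(v_t+v_{t+1})$, and on the other intervals $\log v$ is Lipschitz. This proves (9).

It remains to bound the stopping index. Let $n_0=\lceil\kappa\rceil$, and choose $t_0$ with $t_0h\ge s_1$ and $\mathbb P(\tau>t_0h)\le1/n_0$. Redefine

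$$d_{t_0+j}=1-(1-j/n_0)^2(1-d_{t_0})\qquad(0\le j\le n_0),$$

and let $d_t=1$ afterwards. By concavity of $d\mapsto1-\|d\|_2^2$, we have $v_{t_0+j}\ge(1-j/n_0)v_{t_0}$. Since $\|1-d_{t_0}\|_2\le v_{t_0}$ and $n_0\ge\kappa$, condition (9) still holds.

Take $J=\lceil\tau/h\rceil$ if $\tau\le t_0h$, and $J=t_0+n_0$ otherwise. Lemmas 4 and 6 give

$$\ell_0(\kappa)\le\mathbb EJ\le\frac{c_*\kappa}{1-\varepsilon}+2.$$

As $\varepsilon$ is arbitrary, $\ell_0(\kappa)/\kappa\to c_*$. The limit for $\ell_{\rm fix}$ follows from part (a). □

## 7. Concluding Remarks

For balanced blocks, a reflected and averaged form of the algorithm of [1] attains the asymptotic minimax error. For unbalanced blocks, no deterministic method attains both one-matrix bounds. An adaptive stopping rule for the inner loop beats every prescribed order in the worst case, on all convex problems when $1<\kappa<\sqrt2$ and on problems with $g=0$ when $\kappa$ is large.

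For arbitrary $g$ and large $\kappa$, our bounds leave a gap of less than $11\%$:

$$c_*\le\liminf_{\kappa\to\infty}\frac{\ell(\kappa)}{\kappa}\le\limsup_{\kappa\to\infty}\frac{\ell(\kappa)}{\kappa}\le\frac\pi2.$$

The exact constant in that case remains open, as does the corresponding question for randomized methods.
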